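# The ℓ∞ Blind Source Separation Criterion: Unequal Source Peaks and Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $\ell_\infty$ criterion for blind source separation minimizes the largest real output magnitude over the unitary transformations of a whitened mixture. Erdogan proved that its global minimizers are separators when the sources share one peak value and reach the corners of a square. We strengthen this theorem in two directions, for the ensemble cost of an exactly whitened, noiseless mixture. First, for independent bounded sources with arbitrary symmetric supports, whose peaks differ by at most a factor of two, the $l$th smallest output peak is never below the $l$th smallest source peak. This holds in every dimension, for memoryless mixtures and for paraunitary mixtures of i.i.d. sources. Hence, every strictly increasing function of the ordered output peaks is minimized only by separators. The factor cannot be raised above $1+\sqrt2$, which is its exact value for two to four outputs. For square memoryless systems, we also determine exactly when all minimizers of the original criterion separate. Second, in Erdogan's setting, every stationary point with cost below $\sqrt2$ times the optimum is a separator, and $\sqrt2$ is optimal in every dimension $p\ge2$. With exact subgradients and small, diminishing, nonsummable steps, the subgradient algorithm converges to a separator from every point of that region. Nonseparating local minimizers exist for all $p\ge7$.

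**Index Terms**—Blind source separation, bounded component analysis, induced matrix norm, paraunitary systems, stationary points, subgradient.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathbf A^T,\ \mathbf A^H$ | Transpose and conjugate transpose. |
| $\langle\mathbf A,\mathbf B\rangle$ | $\operatorname{Re}\operatorname{tr}(\mathbf A\mathbf B^H)$. |
| $\Vert\mathbf A\Vert$ | Frobenius norm. |
| $\mathbf g_i$ | $i$th row of $\mathbf G$. |
| $\mathbf e_j$ | $j$th standard row vector. |
| $\imath$ | Imaginary unit. |
| $\sup$ | Essential supremum over the ensemble. |

## I. INTRODUCTION

Blind source separation (BSS) seeks to recover source signals from unknown linear mixtures. For bounded sources, such as communication signals, output peak values can take the place of higher order statistics. Erdogan [1] proposed to whiten the observations and then to minimize

$$J=\sup\|\operatorname{Re}\{\mathbf z\}\|_\infty$$

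over unitary separators with output $\mathbf z$. Theorem 1 of [1] states that the global minimizers are exactly the separators with phases in $\{\pm1,\pm\imath\}$. It assumes that every source lies in the same square and reaches its corners. This excludes, for example, a 16-QAM user together with a 64-QAM user.

The related literature can be grouped as follows.

1) *Sums and products of ranges:* The total output range is minimized by separators of uncorrelated sources [2]. Log-range contrasts also work when only some of the sources are extracted [3]. These results control one aggregate of the output ranges, and they need no restriction on the ratios of the source ranges.

2) *Determinant criteria:* These remove the need for whitening and independence [4]. They identify the sources when the convex hull of the source vectors contains the largest ellipsoid inscribed in the source polytope, subject to a tangency condition [5], [6].

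3) *Convolutive mixtures:* The algorithm of [1] was carried over to paraunitary separators in [7].

4) *Stationary points:* Those of the total range algorithm are studied in [2]. For a class of determinant-based algorithms, they are separators or saddle points [8]. The entrywise $\ell_4$ norm has no spurious local maxima on the orthogonal group [9]. These analyses concern costs other than $J$.

The global optimality arguments of [1] and [5] rest on bounding a peak from below by a Euclidean norm. With unequal peaks, such a bound does not control individual outputs, because a rotation averages weighted Euclidean norms. We use instead an elimination step which removes one source and one output without raising any remaining weighted $\ell_1$ norm. A first-order version of this step gives descent directions. The results are the following.

1) If the source peaks lie within a factor of two, a separator minimizes *all the ordered output peaks simultaneously* (Theorem 1). This contains the theorem of [1]. In this range of peaks, it also gives the global optimality of separators for the sum, the product and every other increasing symmetric criterion at once. For square memoryless systems, Theorem 2 gives the exact condition under which $J$ alone forces separation.

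2) In the setting of [1], "global minimizer" can be replaced by "stationary point with cost below $\sqrt2$ times the optimum," and the constant is optimal (Theorem 3). This gives a convergence theorem for the algorithm of [1], when it uses exact ensemble subgradients and suitable small steps (Theorem 4).

To our knowledge, neither the termwise inequality nor the stationarity threshold has appeared before.

Section II describes the setup. Section III states the results on the criterion, and Section IV treats the algorithm. Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. NOTATION AND PRELIMINARIES

### A. Blind Source Separation Setup

Signals and matrices are either all real or all complex. We assume the following.

1) The sources $s_1,\dots,s_p$ are independent and bounded, with zero mean and unit variance. The support of each is symmetric about the origin. Define

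$$h_j(c)=\sup|\operatorname{Re}\{cs_j\}|,\qquad M_j=\min_{|c|=1}h_j(c).$$

We call $M_j$ the *peak* of $s_j$, and any minimizing $c$ a *best phase*. We assume that the peaks are positive and are numbered so that $M_1\le\dots\le M_p$.

2) The whitened observation is $\mathbf x=\mathbf C\mathbf s$, with $\mathbf C$ unitary. The separator has $k\le p$ outputs, $\mathbf z=\boldsymbol\Theta^T\mathbf x$, and $\boldsymbol\Theta^H\boldsymbol\Theta=\mathbf I$. The overall mapping $\mathbf G=\boldsymbol\Theta^T\mathbf C$ therefore ranges over all $k\times p$ matrices with

$$\mathbf G\mathbf G^H=\mathbf I. \tag{1}$$

3) Theorem 1 also covers the *convolutive* case. There, each source is i.i.d. in time, and the entries of $\mathbf C$, $\boldsymbol\Theta$ and $\mathbf G$ are absolutely summable two-sided filters. The unitarity conditions hold at every frequency.

We write $g_j[t]$ for the taps of the $j$th entry of a row $\mathbf g$, and $\|g_j\|_1=\sum_t|g_j[t]|$. In the memoryless case, only $t=0$ occurs.

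### B. Output Peaks

By independence and symmetry, the output $z$ of the row $\mathbf g$ has the peak

$$P(\mathbf g)=\sup|\operatorname{Re}\{z\}|=\sum_{j,t}h_j(g_j[t])\ \ge\ \sum_jM_j\|g_j\|_1. \tag{2}$$

Let $P_1\le\dots\le P_k$ be the ordered output peaks, so that $J(\mathbf G)=P_k$.

A row is *pure* if it has exactly one nonzero tap, which then has unit modulus. If this tap is in column $j$, the row *extracts* $s_j$, and the other rows vanish in that column by (1). The row is *aligned* if the tap is a best phase, that is, if $P(\mathbf g)=M_j$. A matrix is *separating* if all its rows are pure.

The *square setting* of [1] is the memoryless case with $k=p$ and

$$h_j(c)=M\big(|\operatorname{Re}c|+|\operatorname{Im}c|\big)\quad\text{for all } j. \tag{3}$$

The best phases are then $\pm1,\pm\imath$, or $\pm1$ for real signals.

## III. ℓ∞ NORM-BASED BLIND SOURCE SEPARATION

We consider

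$$\text{minimize } J(\mathbf G)\quad\text{subject to } \mathbf G\mathbf G^H=\mathbf I. \tag{Problem 1}$$

### A. Global Minimizers

Define

$$\kappa_l=\begin{cases}1+\sqrt2, & l\le4,\\[2pt] \tfrac12\Big(1+\sqrt{9+8/\sqrt l}\,\Big), & l\ge5.\end{cases} \tag{4}$$

This sequence is nonincreasing, and $\kappa_l>2$ for every $l$.

**Theorem 1:** Assume the setup of Section II-A, memoryless or convolutive.

1) Every $\mathbf G$ satisfying (1) obeys
$$P_l\ge\min\{M_l,\ \kappa_lM_1\},\qquad l=1,\dots,k.$$

2) Suppose that $M_k<\kappa_kM_1$, which holds in particular if $M_k\le2M_1$. Then
$$P_l\ge M_l,\qquad l=1,\dots,k. \tag{5}$$
Equality holds for all $l$ if and only if all rows are pure and aligned, and extract sources with peaks $M_1,\dots,M_k$.

3) Suppose that $k=p$ and $M_p<\kappa_pM_1$. Then the optimal value of Problem 1 is $M_p$. Every global minimizer extracts each source of peak $M_p$ by an aligned row.

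4) If $M_k>(1+\sqrt2)M_1$, then (5) fails for some memoryless $\mathbf G$. Hence, for $k\le4$, (5) holds for all $\mathbf G$ if and only if $M_k\le(1+\sqrt2)M_1$.

The proof is given in Appendix I.

When all peaks are equal, part 3 shows that the global minimizers are exactly the aligned separating matrices. Under (3), this is Theorem 1 of [1].

Under the hypothesis of part 2, the vector $(P_1,\dots,P_k)$ has a componentwise smallest value. Therefore, the matrices described in part 2 are exactly the minimizers of any function that is strictly increasing in each $P_l$. They are also exactly the solutions of Problem 1 with ties broken lexicographically: minimize $P_k$, then $P_{k-1}$, and so on. None of these criteria uses the values $M_j$.

Geometrically, a box whose side lengths lie within a factor of two cannot be rotated into a cube with side shorter than its own longest side, in any dimension. In the plane, the threshold $1+\sqrt2$ is an elementary case of the classical problem of fitting one rectangle into another [10].

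The next theorem shows exactly when tie-breaking is unnecessary.

**Theorem 2:** In the memoryless case with $k=p\ge2$, all global minimizers of Problem 1 are separating if and only if

$$M_2=M_p\quad\text{and}\quad M_p<(1+\sqrt2)M_1. \tag{6}$$

The proof is given in Appendix II.

Both proofs use the source distribution only through (2). They therefore apply as well to uncorrelated dependent sources whose joint support is the product of the marginal supports.

### B. Stationary Points

We now work in the square setting, where the optimal value is $M$. The expression for $J$ given by (2) and (3) is convex on the space of all $p\times p$ matrices. We call a unitary $\mathbf G$ *stationary* if

$$J'(\mathbf G;\mathbf X)\ge0\quad\text{whenever }\mathbf X\mathbf G^H\text{ is skew-Hermitian},$$

where $J'$ is the one-sided directional derivative. Every local minimizer is stationary.

Let $a(\mathbf g)$ be the largest magnitude among the real and imaginary parts of the entries of $\mathbf g$. The output has an *open eye* if $P(\mathbf g)<2Ma(\mathbf g)$. This is Lucky's condition that the peak distortion be less than one [11].

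**Theorem 3:** In the square setting, real or complex, the following hold.

1) At a stationary point with $J>M$, some output that attains $J$ does not have an open eye. Consequently, $\mathbf G$ is a stationary point with $J(\mathbf G)<\sqrt2M$ if and only if it is an aligned separating matrix.

2) For every $p\ge2$, there is a nonseparating stationary point with $J=\sqrt2M$.

3) For every $p\ge7$, there is a nonseparating local minimizer with $J=2M$.

The proof is given in Appendix III. Part 3 shows that, unlike for the criteria of [8] and [9], a restriction on the cost is needed even for local minimizers.

## IV. ADAPTIVE ALGORITHM

The map $\boldsymbol\Theta\mapsto\mathbf G$ is an isometry. In terms of $\mathbf G$, the algorithm of [1] with minimum-distance orthogonalization is

$$\mathbf G^{(n+1)}=\mathcal P_U\{\mathbf G^{(n)}-\mu_n\mathbf S^{(n)}\}, \tag{7}$$

where $\mathcal P_U$ returns the unitary polar factor. We assume that $\mathbf S^{(n)}$ is a subgradient of the ensemble cost $J$ at $\mathbf G^{(n)}$. The peak-sample rule of [1] gives such a subgradient if the data window contains all corner vectors.

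**Theorem 4:** In the square setting, let $M<b<\sqrt2M$. There is $\bar\mu=\bar\mu(p,M,b)>0$ with the following property. If $\mathbf G^{(0)}$ is unitary, $J(\mathbf G^{(0)})\le b$, and

$$0<\mu_n\le\bar\mu,\qquad \mu_n\to0,\qquad \sum_n\mu_n=\infty,$$

then (7) converges to an aligned separating matrix, for every choice of subgradients.

The proof is given in Appendix IV. The theorem covers the rule $\mu_n=\mu_0/(n+1)$ of [1] for $\mu_0\le\bar\mu$.

## V. EXAMPLES

In the first example, the users transmit different unit-power constellations.

| Source | $M_j$ |
|---|---|
| QPSK | $1/\sqrt2$ |
| 8-PSK | $\cos(\pi/8)$ |
| 16-QAM | $3/\sqrt{10}$ |
| 64-QAM | $7/\sqrt{42}$ |
| Any square QAM | In $[1/\sqrt2,\sqrt{3/2})$ |
| Uniform on a disc | $\sqrt2$ |

All ratios are at most two, so Theorem 1 applies to any number of such users in any combination. More generally, a unit-variance source with $E\{s_j^2\}=0$ has $M_j\ge1/\sqrt2$. Thus, any collection of such sources with $M_j\le\sqrt2$ is covered.

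In the second example, take two real sources with $M_1=1$ and $M_2=2$, and a rotation by $45^\circ$. Both rows have weighted Euclidean norm $\sqrt{5/2}<2$, so the Euclidean analog of (5) is false. The actual output peaks are $3/\sqrt2>2$, as (5) requires.

## VI. CONCLUSION

For independent bounded sources with symmetric supports and peaks within a factor of two, separation minimizes every ordered output peak at once. In the square setting, $\sqrt2M$ is exactly the lowest cost of a stationary point that is not a global minimizer.

Two questions are left open. For $l\ge5$, the best constant in part 1 of Theorem 1 is only located in $[\kappa_l,1+\sqrt2]$. We also do not decide whether nonseparating local minimizers exist for $p\le6$. All results concern the ensemble cost with exact whitening, and we make no claim for short windows or noisy observations.

## APPENDIX I
## PROOF OF THEOREM 1

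We treat the convolutive case, which includes the memoryless one. Filters are identified with their frequency responses, and products satisfy $\|ab\|_1\le\|a\|_1\|b\|_1$.

The *energy* of a set of taps is the sum of their squared moduli. By (1) and Parseval's identity, every row has energy one, and every column has energy at most one.

Fix $\kappa\ge1$. Divide the columns into *light* and *heavy* ones, and put

$$N(\mathbf g)=\sum_{j\text{ light}}\|g_j\|_1+\kappa\sum_{j\text{ heavy}}\|g_j\|_1 .$$

### A. Elimination of One Row and One Column

The construction below is the classical feedback connection of a lossless network [12]. What we need from it is the norm estimate.

**Lemma 1:** Let $\mathbf G$ satisfy (1). Suppose that a row $\mathbf r$ has a tap of modulus $d>0$ in a light column $j$, and that

$$N(\mathbf r)<1+2d. \tag{8}$$

Then each other row $\mathbf g$ can be replaced by a row $\mathbf g'$, indexed by the columns other than $j$, so that:

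1) the new rows are orthonormal at every frequency;
2) if $g_j=0$, then $\mathbf g'$ is $\mathbf g$ with this entry deleted;
3) if $g_j\ne0$, then $N(\mathbf g')<N(\mathbf g)$.

*Proof:* Multiply $\mathbf r$ by a delay and a phase so that the given tap is at time zero and equals $d$. Listing column $j$ first, write $\mathbf r=(a,\mathbf y)$ and $\mathbf g=(c,\mathbf v)$. Let $\alpha=\|a\|_1-d$. Condition (8) reads

$$N(\mathbf y)<1+d-\alpha. \tag{9}$$

In particular, $\alpha<1+d$. The Neumann series shows that $1+a$ has an absolutely summable inverse, with

$$\|(1+a)^{-1}\|_1\le\frac1{1+d-\alpha}.$$

Define

$$\mathbf g'=\mathbf v-\frac{c}{1+a}\,\mathbf y .$$

Then

$$N(\mathbf g')\le N(\mathbf v)+\|c\|_1\frac{N(\mathbf y)}{1+d-\alpha}.$$

Since $N(\mathbf g)=N(\mathbf v)+\|c\|_1$, statements 2 and 3 follow from (9).

Now let $\mathbf g_m=(c_m,\mathbf v_m)$, $m=1,2$, be two of the other rows, possibly equal. At each frequency, $\mathbf v_m\mathbf y^H=-c_m\bar a$ and $\mathbf y\mathbf y^H=1-|a|^2$. Therefore,

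$$\mathbf g_1'\mathbf g_2'^H=\mathbf v_1\mathbf v_2^H+c_1\bar c_2\left[\frac{\bar a}{1+\bar a}+\frac a{1+a}+\frac{1-|a|^2}{|1+a|^2}\right].$$

The bracket equals one, so $\mathbf g_1'\mathbf g_2'^H=\mathbf g_1\mathbf g_2^H$. ∎

### B. Existence of a Pure Row

**Lemma 2:** Let $1\le\kappa<\kappa_l$. Suppose that $\mathbf G$ satisfies (1), and has $l$ rows and exactly $l-1$ light columns. If $N(\mathbf g)\le\kappa$ for every row, then some row is pure, with its tap in a heavy column.

*Proof:* We use induction on $l$. A row supported on the heavy columns, with $N\le\kappa$, has $\ell_1$ norm at most one and energy one. Such a row is pure. This settles $l=1$.

Let $l\ge2$, and suppose that no row is pure and heavy. The total energy is $l$, and the light columns carry at most $l-1$ of it. Hence, some row $\mathbf r$ has heavy energy $u^2$ with $u\ge1/\sqrt l$. By the preceding paragraph, $u<1$.

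Let $\lambda$ be the sum, and $d$ the maximum, of the moduli of the light taps of $\mathbf r$. These taps have energy $1-u^2$. The heavy taps have $\ell_1$ norm at least $u$, so

$$\lambda\le\kappa(1-u). \tag{10}$$

We claim that $1+2d>\kappa$.

*Case $l\ge5$.* From $1-u^2\le d\lambda$ and (10), we get $d\ge(1+u)/\kappa$. The number $\kappa_l$ is the positive root of $x^2-x=2(1+1/\sqrt l)$. Since $1\le\kappa<\kappa_l$,

$$1+2d\ge1+\frac{2(1+1/\sqrt l)}{\kappa}>\kappa .$$

*Case $2\le l\le4$.* Put $K=1+\sqrt2$, $\delta=1/\sqrt2$ and $\Lambda=K(1-u)$. Here $u\ge1/2$, and $\sqrt{1-u^2}\le\lambda<\Lambda$. It follows that

$$u<\frac{K^2-1}{K^2+1}=\delta,\qquad \delta<\Lambda<2\delta .$$

Suppose that $d\le\delta$. The light moduli are then weakly majorized by $(\delta,\max\{\lambda-\delta,0\},0,\dots)$. Comparing sums of squares gives

$$1-u^2<\delta^2+(\Lambda-\delta)^2 .$$

Equivalently, the function

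$$\varphi(u)=u^2+\big(K(1-u)-\delta\big)^2-\tfrac12$$

is positive at $u$. But $\varphi$ is convex and vanishes at $1/2$ and at $\delta$, so it is nonpositive between them. Hence, $d>\delta$, and $1+2d>K>\kappa$.

The claim gives $N(\mathbf r)<1+2d$, so Lemma 1 applies. The resulting matrix has $l-1$ rows and $l-2$ light columns, and all its rows have $N\le\kappa<\kappa_{l-1}$. By induction, some row $\mathbf g'$ is pure and heavy, and thus $N(\mathbf g')=\kappa$.

Statement 3 of Lemma 1 now forces $g_j=0$. By statement 2, $\mathbf g$ was already pure and heavy, which is a contradiction. ∎

### C. Completion of the Proof

*Part 1.* Suppose that $P_l<\min\{M_l,\kappa_lM_1\}$. Set $\kappa=P_l/M_1$, which lies in $[1,\kappa_l)$ by (2). Declare the first $l-1$ columns light, and keep the $l$ rows with the smallest peaks.

Every heavy column has $M_j\ge M_l>\kappa M_1$. By (2), each retained row satisfies $N(\mathbf g)\le P(\mathbf g)/M_1\le\kappa$. Lemma 2 gives a retained row that extracts some $s_j$ with $j\ge l$. Its peak is at least $M_l>P_l$, which is a contradiction.

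*Part 2.* For $l\le k$, we have $M_l\le M_k<\kappa_kM_1\le\kappa_lM_1$. Thus, (5) follows from part 1.

Let $\tau_j$ be the energy of column $j$. Then $0\le\tau_j\le1$ and $\sum_j\tau_j=k$. By (2),

$$\sum_{l=1}^kP_l^2\ \ge\ \sum_{i=1}^k\Big(\sum_{j,t}M_j|G_{ij}[t]|\Big)^2\ \ge\ \sum_{j=1}^pM_j^2\tau_j\ \ge\ \sum_{j=1}^kM_j^2 .$$

If $P_l=M_l$ for all $l$, each inequality is an equality. The second then forces every row to be pure, and the first forces every row to be aligned. The peaks of the extracted sources are therefore $M_1,\dots,M_k$. The converse is immediate.

*Part 3.* By part 2, the optimal value is $M_p$. Let $\mathbf G$ be a minimizer, and let $M_j=M_p$. Declare only column $j$ heavy, and take $\kappa=M_p/M_1$. By (2), all rows have $N\le\kappa$, so Lemma 2 gives a row that extracts $s_j$. This row is aligned, because its peak is at most $M_p$.

*Part 4.* Multiply each source by a best phase, so that $h_j(c)=M_j|c|$ for real $c$. Let $l\le k$ be the first index with $M_l>(1+\sqrt2)M_1$. Take the outputs $(s_1\pm s_l)/\sqrt2$, together with the $s_j$ for $2\le j\le k$, $j\ne l$.

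The two mixed outputs have peak $(M_1+M_l)/\sqrt2<M_l$. The outputs $s_2,\dots,s_{l-1}$ also have peaks below $M_l$. Hence, $P_l<M_l$. The statement for $k\le4$ now follows from part 1. ∎

## APPENDIX II
## PROOF OF THEOREM 2

Minimizers exist by compactness. Every separating matrix has $J\ge M_p$, with equality if it is aligned. Thus, all minimizers are separating if and only if no nonseparating matrix has $J\le M_p$.

Assume (6), and put $r=M_1/M_p\in(\sqrt2-1,1]$. Let $J(\mathbf G)\le M_p$. By (2), the modulus $a$ of any entry in the first column satisfies

$$ra+\sqrt{1-a^2}\le1 .$$

Hence, either $a=0$ or $a\ge2r/(1+r^2)>1/\sqrt2$. Since the column has unit norm, it has exactly one nonzero entry, and the corresponding row is pure. Each other row has $M_p\|\mathbf g\|_1\le M_p$, so it is pure as well.

For the converse, absorb best phases into the sources. If $M_2<M_p$, rotate $s_1$ and $s_2$ by a small nonzero angle. If $M_p\ge(1+\sqrt2)M_1$, rotate $s_1$ and $s_p$ by $45^\circ$. In each case, leaving the other sources unchanged gives a nonseparating matrix with $J\le M_p$. ∎

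## APPENDIX III
## PROOF OF THEOREM 3

Divide the cost by $M$. Write

$$\nu(c)=|\operatorname{Re}c|+|\operatorname{Im}c|,\qquad L(\mathbf g)=\sum_j\nu(g_j),$$

so that $J(\mathbf G)=\max_iL(\mathbf g_i)$. We use the inequality $L(c\mathbf w)\le\nu(c)L(\mathbf w)$. The directional derivative $L'(\mathbf g;\cdot)$ is sublinear and is bounded above by $L$.

### A. A Common Descent Direction

**Lemma 3:** Let $\mathbf G$ be unitary, and suppose that $1<L(\mathbf g_i)<2a(\mathbf g_i)$. There is a tangent direction $\mathbf X$, with rows $\mathbf x_m$, such that

$$L'(\mathbf g_i;\mathbf x_i)<0,\qquad L'(\mathbf g_m;\mathbf x_m)\le0\quad(m\ne i).$$

*Proof:* Put $a=a(\mathbf g_i)$ and $L_i=L(\mathbf g_i)$. After multiplying row $i$ by a best phase, we may assume that $G_{ij}=a+\imath\beta$ for some $j$ and some real $\beta$. Write $\mathbf g_i=a\mathbf e_j+\mathbf w$, so that $L(\mathbf w)=L_i-a$. Let

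$$\mathbf E=\mathbf e_i^T\mathbf e_j,\qquad \mathbf X=\mathbf E-\mathbf G\mathbf E^H\mathbf G .$$

Then $\mathbf X\mathbf G^H$ is skew-Hermitian.

For $m\ne i$, we have $\mathbf x_m=-aG_{mj}\mathbf e_j-G_{mj}\mathbf w$. The first term shrinks the $j$th entry of $\mathbf g_m$ toward zero. Hence,

$$L'(\mathbf g_m;\mathbf x_m)\le-a\,\nu(G_{mj})+\nu(G_{mj})(L_i-a)\le0 .$$

For row $i$, we have $\mathbf x_i=\mathbf e_j-a\mathbf g_i-\imath a\beta\,\mathbf e_j-\imath\beta\,\mathbf w$. Bounding the four terms separately gives

$$L'(\mathbf g_i;\mathbf x_i)\le1-aL_i+|\beta|(L_i-2a). \tag{11}$$

Now $1=\|\mathbf g_i\|^2\le aL_i$. Equality would mean that all nonzero real and imaginary parts have magnitude $a$. Since $L_i<2a$, there could be only one of them, and then $L_i=1$. This is excluded, so the right side of (11) is negative. ∎

Suppose that $J(\mathbf G)>1$ and that every row attaining $J$ has an open eye. Add the directions that Lemma 3 gives for these rows. By sublinearity, the sum is a tangent direction along which each of these rows has a negative derivative. Thus, $\mathbf G$ is not stationary.

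A unit row with $L<\sqrt2$ has $2a\ge2/L>L$, so its eye is open. Consequently, a stationary point with $J<\sqrt2$ has $J=1$, and Theorem 1 shows that it is aligned and separating. Conversely, such matrices are global minimizers. This proves part 1.

### B. Sharpness

Take

$$\mathbf G=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}\oplus\mathbf I_{p-2},$$

which has $J=\sqrt2$. For every row $\mathbf g$, we have $L(\mathbf g)\ge\sqrt2\langle\mathbf g,\mathbf g_1\rangle$. Every tangent direction satisfies $\langle\mathbf x_1,\mathbf g_1\rangle=0$. Hence, $J(\mathbf G+t\mathbf X)\ge\sqrt2$ for all $t$, and $\mathbf G$ is stationary. This proves part 2.

### C. A Nonseparating Local Minimizer

Let $\mathbf W$ be the classical circulant weighing matrix [13] with first row $(-1,1,1,0,1,0,0)$. We index its rows and columns modulo seven. It satisfies $\mathbf W\mathbf W^T=4\mathbf I$. Any two rows have exactly two nonzero positions in common, and so do any two columns.

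**Lemma 4:** Suppose that a real matrix $\mathbf X$ vanishes wherever $\mathbf W$ does, and that $\mathbf W\mathbf X^T+\mathbf X\mathbf W^T=\mathbf 0$. Then $\mathbf X=\mathbf 0$.

*Proof:* Multiplying by $\mathbf W^T$ on the left and $\mathbf W$ on the right gives $\mathbf X^T\mathbf W+\mathbf W^T\mathbf X=\mathbf 0$. Write $X_{ij}=W_{ij}\xi_{ij}$. If rows $i,m$ share the columns $j,n$, the two matrix equations give

$$\xi_{ij}+\xi_{mj}=\xi_{in}+\xi_{mn},\qquad \xi_{ij}+\xi_{in}=\xi_{mj}+\xi_{mn}.$$

Hence, $\xi_{ij}=\xi_{mn}$ and $\xi_{in}=\xi_{mj}$.

Write $[i,q]=\xi_{i,i+q}$ for $q\in\{0,1,2,4\}$. The choices $m=i+1$, $m=i+2$ and $m=i+4$ give, among other relations,

$$[i,1]=[i+1,1],\quad [i,2]=[i+1,0],\quad [i,4]=[i+2,0],\quad [i,1]=[i+4,0].$$

Thus, all the $\xi_{ij}$ are equal. The diagonal of $\mathbf W\mathbf X^T+\mathbf X\mathbf W^T=\mathbf 0$ shows that their common value is zero. ∎

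Let $\mathbf G_0=(\mathbf W/2)\oplus\mathbf I_{p-7}$, so that $J(\mathbf G_0)=2$. Write the first seven rows of a nearby unitary $\mathbf G$ as

$$\mathbf R=[\,\mathbf W/2\ \ \mathbf 0\,]+\boldsymbol\Delta .$$

Let $\mathbf X$ be the real part of $\boldsymbol\Delta$ on the support of $\mathbf W$. Let $\varepsilon$ be the sum of the magnitudes of all the other real and imaginary parts of $\boldsymbol\Delta$.

The identity $\|\mathbf R\|^2=7$ gives $\langle\mathbf W,\mathbf X\rangle=-\|\boldsymbol\Delta\|^2$. For small $\boldsymbol\Delta$, the signs of the real parts on the support are unchanged. Summing over these seven rows therefore gives

$$\sum_iL(\mathbf g_i)=14+\langle\mathbf W,\mathbf X\rangle+\varepsilon=14+\varepsilon-\|\boldsymbol\Delta\|^2. \tag{12}$$

The real part of $\mathbf R\mathbf R^H=\mathbf I$ yields

$$\|\mathbf W\mathbf X^T+\mathbf X\mathbf W^T\|=O(\varepsilon+\|\boldsymbol\Delta\|^2).$$

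By Lemma 4, $\|\mathbf X\|$ obeys a bound of the same form. So does $\|\boldsymbol\Delta\|\le\|\mathbf X\|+\varepsilon$. Hence, $\varepsilon\ge c\|\boldsymbol\Delta\|$ for some $c>0$ and all small $\boldsymbol\Delta$.

The sum in (12) is then at least $14$, so $J(\mathbf G)\ge2$ near $\mathbf G_0$. This proves part 3. ∎

## APPENDIX IV
## PROOF OF THEOREM 4

We use the Moreau envelope as a Lyapunov function, following [14] and its Stiefel manifold version [15]. Theorem 3 identifies the limit.

The cost $J$ is Lipschitz with constant $\rho=M\sqrt{2p}$. For unitary $\mathbf G$, define

$$e(\mathbf G)=\min_{\mathbf V\text{ unitary}}\big\{J(\mathbf V)+\rho\|\mathbf V-\mathbf G\|^2\big\}.$$

The function $e$ is continuous, and $M\le e\le J$. If $e(\mathbf G)=M$, then $\mathbf G$ is a global minimizer of $J$. If $e(\mathbf G)=J(\mathbf G)$, then $\mathbf V=\mathbf G$ attains the minimum above, so $\mathbf G$ is stationary.

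Consider a step $\mathbf G^+=\mathcal P_U\{\mathbf G-\mu\mathbf S\}$ with $\mu\rho\le1/2$. Smoothness of the polar factor gives

$$\mathbf G^+=\mathbf G-\mu\mathbf S_T+O(\mu^2),$$

where $\mathbf S_T$ is the tangent component of $\mathbf S$. The remainder is uniform in $\mathbf G$ and in $\|\mathbf S\|\le\rho$.

For unitary $\mathbf V$, the normal component of $\mathbf V-\mathbf G$ is $-\tfrac12\mathbf G(\mathbf V-\mathbf G)^H(\mathbf V-\mathbf G)$. The subgradient inequality therefore implies

$$\langle\mathbf S_T,\mathbf V-\mathbf G\rangle\le J(\mathbf V)-J(\mathbf G)+\tfrac\rho2\|\mathbf V-\mathbf G\|^2 .$$

Choose $\mathbf V$ to attain $e(\mathbf G)$. The right side is then at most $e(\mathbf G)-J(\mathbf G)$. Expanding $J(\mathbf V)+\rho\|\mathbf V-\mathbf G^+\|^2$, we obtain

$$e(\mathbf G^+)\le e(\mathbf G)-2\rho\mu\big(J(\mathbf G)-e(\mathbf G)\big)+c\mu^2, \tag{13}$$

where $c$ depends only on $p$ and $M$.

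Let $0<\eta\le\eta_0=(b-M)/2$. By Theorem 3, $J-e$ does not vanish on the compact set $\{M+\eta\le e\le b\}$. It is therefore at least some $\gamma(\eta)>0$ on this set. Call $\mu$ *$\eta$-small* if

$$\mu\rho\le\tfrac12,\qquad c\mu\le\rho\gamma(\eta),\qquad c\mu^2\le\eta .$$

For such a step, and for $e(\mathbf G)\le b$, (13) gives two cases.

1) If $e(\mathbf G)\ge M+\eta$, then $e(\mathbf G^+)\le e(\mathbf G)-\rho\mu\gamma(\eta)$.
2) If $e(\mathbf G)<M+\eta$, then $e(\mathbf G^+)\le M+2\eta\le b$.

Choose $\bar\mu$ to be $\eta_0$-small. Then $e(\mathbf G^{(n)})\le b$ for all $n$.

For any fixed $\eta$, all sufficiently late steps are $\eta$-small. Since their sum diverges, the first case cannot persist forever. Once the second case occurs, $e$ remains at most $M+2\eta$. Hence, $e(\mathbf G^{(n)})\to M$.

Every limit point is therefore an aligned separating matrix. There are finitely many such matrices, and $\|\mathbf G^{(n+1)}-\mathbf G^{(n)}\|\to0$. Thus, the sequence converges to one of them. ∎
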